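\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,times}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\FF}{\mathbb{F}_2}

\begin{document}

\title{Robust Estimation of an Arbitrary Estimand\\ by Combining Singly Robust Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust estimators are usually found one estimand at a time, by joining a weighting estimator and a regression estimator through an algebraic identity. We determine when such a combination is possible for every estimand. Consider a sequentially factorized likelihood, with finite-dimensional working models for the factors after the first, and a list of scenarios stating which working models are correct. Estimators valid in the separate scenarios can always be merged into one that is uniformly valid in all of them if and only if the list is \emph{anchored}: among the scenarios that leave a given factor free, one assumes least about the earlier factors. For an anchored list, the minimax rate over the union is the slowest of the separate rates, and asymptotic normality and local efficiency carry over. The estimand need not be smooth or solve an estimating equation. For every other list, some estimand is root-$n$ estimable in each scenario and has no uniformly consistent estimator over their union. In particular, for bounded outcomes and a regular parametric conditional mean model, a weighted average treatment effect with any target function has a doubly robust estimator exactly when it can be estimated under each of the two working models separately.
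\end{abstract}

\section{Introduction}

The effect of a treatment in a target population can be estimated from observational data by modeling either the propensity score or the outcome. Since the analyst seldom knows which model to trust, it is desirable to have one estimator that is valid under both. For the weighted average treatment effect (WATE) \cite{hirano}, Tao and Fu \cite{taofu} obtained such a doubly robust estimator when the target function is linear in the propensity score. They first wrote down a regression estimator and an inverse probability weighting (IPW) estimator, and then combined the two. Their combination depends on the linearity and does not cover, for example, the overlap population \cite{li}. This raises a general question. If an estimand can be estimated under each of several models, can it be estimated without knowing which of them holds? Or does robustness require some further structure in the estimand?

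Most existing results supply such structure. Augmented IPW \cite{rrz,bang} rests on an estimating function that stays unbiased when one nuisance function is wrong. Robins and Rotnitzky \cite{rr} took up the existence of doubly robust estimators and gave conditions for such estimating functions. Molina \emph{et al.} \cite{molina} constructed multiply robust estimating functions in factorized likelihoods, for a finite-dimensional parameter of one factor. Rotnitzky \emph{et al.} \cite{rsr} characterized the parameters whose one-step estimator has a product bias, and Ying \cite{ying} characterized the double robustness of a given estimating function by orthogonality conditions. In a different direction, Lewbel \emph{et al.} \cite{lewbel} combine two overidentified moment estimators with weights based on the fit of each model.

Selecting the model that fits does not settle the question. With continuous or high-dimensional covariates, there are misspecifications at every sample size that cause a large bias and that no test can detect. For this reason, following Robins and Ritov \cite{ritov}, we require all guarantees to hold uniformly over the model. Under this requirement combination is sometimes impossible.

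In this paper we find exactly which patterns of robustness can always be achieved in a sequentially factorized likelihood. They are the patterns that we call anchored, and they include ordinary double robustness, longitudinal double robustness, and protection against any one wrong factor. For these patterns, arbitrary estimators can be combined with no loss in rate (Theorem~\ref{thm:rate}), and with asymptotic normality and local efficiency (Theorem~\ref{thm:normal}). For each remaining pattern, even consistency can be lost (Theorem~\ref{thm:converse}). The estimand may depend on all the factors, and in Theorem~\ref{thm:rate} it may be nonregular or infinite-dimensional. To our knowledge, earlier existence results do not cover arbitrary estimands even for a single binary treatment.

Section 2 gives the constructions and the classification. Section 3 specializes them to the WATE and to longitudinal studies, and Section 4 discusses their limits. Proofs are collected in the Appendix.

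\section{Multiply robust estimation}

\subsection{Definitions and assumptions}

We observe $n$ independent copies of $O=(Z_0,\dots,Z_L)$, where $L\ge1$ and the components lie in standard Borel spaces. A law is written $P=(q_0,\dots,q_L)$, with $q_0$ the distribution of $Z_0$ and $q_j$ the conditional distribution of $Z_j$ given its history $(Z_0,\dots,Z_{j-1})$. Each $q_j$ belongs to an arbitrary class $\cQ_j$, which expresses the assumptions that are always maintained, such as positivity. It also has a nonempty working model $\cW_j\subset\cQ_j$. A \emph{scenario} is a set $S\subset\{0,\dots,L\}$, and a \emph{pattern} $\cS$ is a nonempty family of scenarios. Define
\[
\M_S=\{P\in\cQ_0\times\dots\times\cQ_L: q_j\in\cW_j\text{ for all }j\in S\},\qquad \M=\bigcup_{S\in\cS}\M_S .
\]
An estimand is any map $\psi$ from $\M$ to a separable metric space with metric $d$. Estimators may be randomized. Ordinary double robustness has $L=1$, $Z_0=(\X,A)$ the covariates and treatment, $Z_1=Y$ the outcome, and $\cS=\{\{0\},\{1\}\}$.

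\medskip\noindent\textbf{Definition}. The pattern $\cS$ is \emph{anchored} if, for every $j$ omitted by some scenario, there is $R_j\in\cS$ such that $j\notin R_j$ and
\[
R_j\cap\{0,\dots,j-1\}\subset S\quad\text{for all }S\in\cS\text{ with }j\notin S .
\]
If no scenario omits $j$, we let $R_j$ be any member of $\cS$.

\medskip
The requirement is automatic at $j=0$, at $j=1$, and at any $j$ omitted by only one scenario. Its purpose is as follows. Choose a member of each of $\cW_1,\dots,\cW_L$, and let $P_j$ be the hybrid law that keeps $q_0,\dots,q_j$ and uses the chosen members for the later factors. Then $P_L=P$, and we can sample from $P_j$ by keeping the observed $Z_0,\dots,Z_j$ and simulating the rest. If $\cS$ is anchored and $P\in\M_S$, the definitions give
\begin{equation}\label{eq:hybrid}
P_j\in\M_S\ \text{ for all }j,\qquad P_0\in\M_{R_0},\qquad P_{j-1},P_j\in\M_{R_j}\ \text{ for }j\notin S,\ j\ge1 .
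\end{equation}
Thus, in passing from $P_0$ to $P_L$, each step either concerns a correctly modeled factor or stays inside a model $\M_{R_j}$ that is known in advance.

Each positive result uses one of the following assumptions. Neither restricts $\cW_0$.
\begin{enumerate}
\item \emph{Estimable working models.} There is $p\ge1$ such that, for all $j\ge1$ and $n$, some estimator $\hat q_j$ with values in $\cW_j$ satisfies
\[
\Pr\{H^2(q_j,\hat q_j)>p/n\}\le 1/(24L)
\]
for all $P\in\M$ with $q_j\in\cW_j$. Here $H^2(q,q')$ is $1-\int(dq\,dq')^{1/2}$ averaged over the history under $P$.

\item \emph{Smooth working models.} For $j\ge1$, $\cW_j=\{q_{j,b}:b\in B_j\}$, where $B_j$ is a compact convex Euclidean set with nonempty interior (dimension zero is allowed). The kernels $q_{j,b}$ are defined on a neighborhood of $B_j$. There are constants $C,\epsilon>0$ and scores $s_{j,b}$ with conditional mean zero such that, for $b\in B_j$, $|t|\le\epsilon$ and every history, $q_{j,b+t}\ll q_{j,b}$ and
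\[
\|s_{j,b}\|\le C,\qquad \|dq_{j,b+t}/dq_{j,b}-1-t^\top s_{j,b}\|\le C|t|^2
\]
in $L_2(q_{j,b})$. In addition there are estimators satisfying, uniformly over $\M$,
\[
\hat b_j=b_j^*(P)+n^{-1}\textstyle\sum_i\zeta_{j,P}(O_i)+o_p(n^{-1/2}),
\]
where $\zeta_{j,P}$ has mean zero and uniformly bounded third absolute moment. If $q_j\in\cW_j$, then $b_j^*\in B_j$ and $q_j=q_{j,b_j^*}$.
\end{enumerate}
Assumption 2 describes the usual behavior of a possibly misspecified parametric fit. It holds, for instance, for logistic regressions with bounded, uniformly nondegenerate regressors and true probabilities bounded away from 0 and 1. It implies Assumption 1 for some $p$, by projecting $\hat b_j$ on $B_j$. The number $p$ plays the role of a dimension.

\subsection{Estimation at an arbitrary rate}\label{sec:rate}

Let $N(\cP,r)$ be the smallest sample size at which some estimator is within $r$ of $\psi(P)$ with probability at least $3/4$ for every $P\in\cP$. Clearly $N(\M,r)\ge\max_S N(\M_S,r)$. We construct an estimator that reverses this inequality up to constants.

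Let $T_j$ be an estimator that is valid on $\M_{R_j}$. Fit $\hat q_1,\dots,\hat q_L$ on one part of the sample, and treat a separate block of subjects as follows. For each $j\ge0$, keep $Z_0,\dots,Z_j$, simulate the later variables from the fitted models, and apply $T_j$ to obtain $t_j$. For each $j\ge1$, also keep only $Z_0,\dots,Z_{j-1}$, simulate the rest, and apply $T_j$. Do this $12L-1$ times to obtain values $t_{ji}$. All simulations are independent given the data. Flag $j$ if
\begin{equation}\label{eq:flag}
\min_i d(t_j,t_{ji})>\max_{i,i'}d(t_{ji},t_{ji'}).
\end{equation}
Report $t_j$ for the largest flagged $j$, or $t_0$ if none is flagged.

\begin{theorem}\label{thm:rate}
Given an anchored pattern and Assumption 1, for every estimand $\psi$ and every $r>0$,
\[
N\{\M,(12L+3)r\}\le C\,p\,L^2\log(2L)\,\max_{S\in\cS}N(\M_S,r),
\]
where $C$ is an absolute constant.
\end{theorem}

Hence a uniformly consistent estimator exists on $\M$ if and only if one exists on each $\M_S$. The same equivalence holds for any rate $n^{-a}(\log n)^{b}$ with $a>0$.

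Rule \eqref{eq:flag} does not try to decide whether a working model is true. It asks only whether replacing the observed variable by a simulated one changes $T_j$. It is related to the Hausman test \cite{hausman} and the conditional randomization test \cite{candes}. Alon \emph{et al.} \cite{alon} study a related problem of identifying which player in a sequential game departed from a prescribed random strategy.

\subsection{Estimation with asymptotic normality}\label{sec:normal}

Now let $\psi$ be real and bounded. Call an estimator $T$ \emph{uniformly asymptotically normal} (UAN) on $\cP$ if there are uniformly bounded numbers $\sigma_n(P)\ge0$ such that the bounded Lipschitz distance between the law of $\sqrt n\{T-\psi(P)\}$ and $N\{0,\sigma_n^2(P)\}$ tends to zero uniformly over $\cP$. Selection by a test generally destroys this property, so we replace selection by augmentation.

We first put the given estimators in a convenient form. For a block of $m$ subjects, let $\cF_j$ be the $\sigma$-field generated by their values of $Z_0,\dots,Z_j$.

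\begin{lemma}\label{lem:reg}
Let $T$ be UAN on $\cP$. There are bounded nonrandomized estimators $T'$ based on $m$ subjects, constants $C,\Gamma$, and positive numbers $\eta_m\to0$ such that, for all large $m$, all $P\in\cP$ and all $j$:
\begin{enumerate}
\item[(a)] $\sqrt m\,|E(T')-\psi(P)|\le\eta_m$ and $m^3E\{T'-\psi(P)\}^6\le C$;
\item[(b)] $\Pr\big(m^3E[\{T'-E(T'|\cF_j)\}^6|\cF_j]>\Gamma\big)\le\eta_m$;
\item[(c)] if $T$ is asymptotically linear at $P$ with influence function $\varphi$, then
$\sqrt m\{T'-\psi(P)\}-m^{-1/2}\sum_i\varphi(O_i)\to0$ in $L_2$.
\end{enumerate}
\end{lemma}

Suppose that $T^S$ is UAN on $\M_S$ for each $S\in\cS$. Let $T_j$ be the version of $T^{R_j}$ given by Lemma~\ref{lem:reg}, with $\Gamma$ and $\eta_m$ common to all $j$. Divide the sample into $K$ blocks of size $m=\lfloor n/K\rfloor$, discarding the remainder, where $K\to\infty$ slowly enough that $m\to\infty$ and $K\eta_m\to0$.

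For $\beta=(\beta_1,\dots,\beta_L)$ and a statistic $U$ of one block, let $\sE_j^\beta U$ be its expectation when $Z_0,\dots,Z_j$ are held at their observed values and the later variables are simulated from the working models at $\beta$. Writing $P_j^\beta$ for the corresponding hybrid, we have $E_P(\sE_j^\beta U)=E_{P_j^\beta}(U)$. By \eqref{eq:hybrid}, if factor $j$ is misspecified, then $\sE_j^\beta T_j-\sE_{j-1}^\beta T_j$ estimates $\psi(P_j^\beta)-\psi(P_{j-1}^\beta)$. If instead $q_j=q_{j,\beta_j}$, this difference has mean zero however badly $T_j$ behaves. Its variance may then be large, but we can detect this from the history before using $Z_j$. Accordingly, for $v\in B=B_1\times\dots\times B_L$, define
\begin{gather}
\lambda_j^v=\mathbf 1\big\{m^3\,\sE_{j-1}^v(T_j-\sE_{j-1}^vT_j)^6\le\Gamma\big\},\notag\\
H^v(\beta)=\sE_0^\beta T_0+\sum_{j=1}^L\lambda_j^v\big(\sE_j^\beta T_j-\sE_{j-1}^\beta T_j\big).\label{eq:H}
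\end{gather}

Let $\hat\beta_j$ be the nearest point to $\hat b_j$ within distance $n^{-1/2}\log K$ of $B_j$. To choose $v$ we use a smoothed form of Le Cam's discretization \cite{vdv}. Let $\cV$ be a maximal $m^{-1/2}$-separated subset of $B$, and let the weights $w_v(\beta)$, $v\in\cV$, be proportional to $(2-\sqrt m|\beta-v|)_+$ and sum to one. With $H_k^v$ denoting \eqref{eq:H} in block $k$, the proposed estimator is
\begin{equation}\label{eq:est}
\hat\psi=\frac1K\sum_{k=1}^K\sum_{v\in\cV}w_v(\hat\beta)H_k^v(\hat\beta).
\end{equation}
For a function $\varphi(O)$ with mean zero, write $\Pi_0\varphi=E(\varphi|Z_0)$ and $\Pi_j\varphi=E(\varphi|Z_0,\dots,Z_j)-E(\varphi|Z_0,\dots,Z_{j-1})$.

\begin{theorem}\label{thm:normal}
Given an anchored pattern, Assumption 2, a bounded real estimand $\psi$, and a UAN estimator $T^S$ on each $\M_S$, the estimator \eqref{eq:est} satisfies the following.
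\begin{enumerate}
\item \textbf{Multiple Robustness}: $\hat\psi$ is UAN on $\M$.
\item \textbf{Local Efficiency}: suppose that all working models are correct at $P$ and that each $T^S$ is asymptotically linear at $P$ with influence function $\varphi_S$. Then $\hat\psi$ is asymptotically linear at $P$ with influence function
\[
\varphi^*=\sum_{j=0}^L\Pi_j\varphi_{R_j}.
\]
If each $\Pi_j\varphi_{R_j}$ lies in the tangent space of $\M_{R_j}$ at $P$, then no estimator that is UAN on $\M$ and asymptotically linear at $P$ has a smaller asymptotic variance at $P$.
\end{enumerate}
\end{theorem}

The tangent space is the closed linear span of the scores of paths that are differentiable in quadratic mean. The condition on it is automatic at $j$ when $j\notin R_j$ and $\cQ_j$ is locally unrestricted, meaning that its scores span a dense subset of the range of $\Pi_j$. If this is so for every $j$, then $\hat\psi$ is efficient even when all of its ingredients are inefficient.

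\medskip\noindent\textbf{Remark}. Confidence intervals need no variance formula. Compute $\hat\psi$ on a fixed number (at least two) of equal, disjoint subsamples and form Student's interval. By Property 1 its coverage tends to the nominal level, uniformly over any set of laws on which $\sigma_n(P)$ is bounded away from zero.

\medskip\noindent\textbf{Remark}. If $\psi$ does not depend on $q_j$ for some $j\ge1$, then $\psi(P_j)=\psi(P_{j-1})$ and no anchor $R_j$ is needed. Both theorems hold with the same proofs if we never flag $j$ and delete the $j$th term of \eqref{eq:H} and of $\varphi^*$.

\subsection{Necessity of the conditions}

The simplest pattern that is not anchored has $L=2$ and $\cS=\{\{0\},\{1\}\}$. For example, either the covariate distribution or the propensity score is known, and the outcome is not modeled. The next theorem shows that every such pattern fails, even when the working models have no unknown parameters.

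\begin{theorem}\label{thm:converse}
Suppose that $\cS$ is not anchored. Let each $Z_j$ take values in $[0,1]$, let $\cQ_j$ be unrestricted, and let $\cW_j$ state that $Z_j$ is uniform and independent of its history. There are a bounded real estimand $\psi$ and a constant $\epsilon>0$ such that every $\M_S$, $S\in\cS$, admits a UAN estimator, whereas for every $n$
\[
\inf_T\sup_{P\in\M}\Pr\{|T-\psi(P)|\ge\epsilon\}\ge1/2 .
\]
\end{theorem}

Theorems \ref{thm:rate}, \ref{thm:normal} and \ref{thm:converse} together give the classification: a pattern permits combination for all estimands and all smooth working models if and only if it is anchored. The linear dependence on $p$ in Theorem~\ref{thm:rate} is also necessary, already for the average treatment effect.

\begin{prop}\label{prop:dim}
For every $k\ge1$ there is a problem of ordinary double robustness, with $\psi$ the average treatment effect and propensity scores in $[1/4,3/4]$, in which Assumption 1 holds with $p=k+4$ and $N(\M_S,r)\le\lceil4/r^2\rceil$ for both scenarios, but $N(\M,1/10)>k$.
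\end{prop}

\section{Application}

Let $\pi(\X)$ be the propensity score and $\mu_A(\X)=E(Y|A,\X)$. Under consistency, ignorability and positivity, the WATE with target function $h$ is
\[
\tau_h=\frac{E[h(\X)\{\mu_1(\X)-\mu_0(\X)\}]}{E\{h(\X)\}} .
\]
We allow $h$ to depend in any way on the law of $(\X,A)$. Take $Z_0=(\X,A)$, $Z_1=Y$ and $\cS=\{\{0\},\{1\}\}$, so that $R_0=\{1\}$ and $R_1=\{0\}$. The propensity model defines $\cW_0$ and may be of any size. In practice the outcome model specifies only the conditional mean, and for bounded outcomes this is enough.

\begin{cor}\label{cor:wate}
Let $\cQ_1$ and $\cW_1$ consist of all conditional distributions on $[0,1]$ whose means lie in given classes. Let $\psi$ be any function of the law of $(\X,A)$ and of $(\mu_0,\mu_1)$, such as $\tau_h$. If Assumption 1 holds in the submodel with binary $Y$, then a doubly robust estimator with uniform rate $n^{-a}$ exists if and only if this rate is attainable under each working model separately. If Assumption 2 holds in that submodel and $\psi$ is real and bounded, the same equivalence holds for UAN estimators.
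\end{cor}

To see this, replace each $Y_i$ by a Bernoulli variable with mean $Y_i$. The new law has the same value of $\psi$, satisfies the same working models, and belongs to the binary submodel. The given estimators are valid in that submodel, so Theorems \ref{thm:rate} and \ref{thm:normal} apply there.

With a regression estimator $T^R$ and a weighting estimator $T^I$, formula \eqref{eq:H} reads $\sE_0T^R+\lambda(T^I-\sE_0T^I)$. For $h=a+b\pi$ and a linear outcome model fitted by least squares, take
\begin{align*}
T^R&=\frac{\sum_i(a+bA_i)\{\hat\mu_1(\X_i)-\hat\mu_0(\X_i)\}}{\sum_i(a+bA_i)},\\
T^I&=\frac{\sum_i(a+b\hat\pi_i)\{A_i/\hat\pi_i-(1-A_i)/(1-\hat\pi_i)\}Y_i}{\sum_i(a+bA_i)}.
\end{align*}
Both are linear in the outcomes, so $\sE_0$ at the fitted model replaces each outcome by its fitted value. With one block and $\lambda=1$, the formula is exactly the estimator in Theorem 3 of \cite{taofu}.

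For nonlinear targets, Corollary~\ref{cor:wate} locates the difficulty. If IPW is UAN under the propensity model, the only possible obstacle to double robustness is estimation under the outcome model alone. Consider the overlap population, $h=\pi(1-\pi)$, with regular parametric working models and $\pi$ bounded away from 0 and 1. Suppose that $\cQ_0$ allows a cross-fitted estimate $\tilde\pi\in[0,1]$ with $L_2$ error uniformly $o_p(n^{-1/4})$. The conditional mean of $(A-\tilde\pi)^2$ is $h+(\tilde\pi-\pi)^2$, so the average of $\hat\mu_1-\hat\mu_0$ with weights $(A-\tilde\pi)^2$ is UAN under the outcome model. The overlap effect then has a doubly robust UAN estimator, with no smoothness required of the true outcome regression when its model is wrong.

In a longitudinal study, let one scenario contain all the treatment factors and the other all the covariate and outcome factors after baseline. Each $j\ge1$ is omitted once, so the pattern is anchored. Our results therefore cover all estimands, including those that depend on the observed treatment process. The pattern in which any one factor may be wrong, used in mediation analysis \cite{tts}, is anchored for the same reason. Finally, consider the scenarios in which the treatment models are correct up to some visit and the covariate and outcome models are correct from the next treatment onward, as in multiply robust estimation of the g-formula \cite{molina,rrb}. All scenarios that omit a given covariate or outcome factor agree on the earlier factors. By the second remark in Section~\ref{sec:normal}, combination is possible for every estimand that does not depend on the treatment factors.

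\section{Discussion}

For anchored patterns, multiple robustness places no demand on an estimand beyond estimability in each scenario. Whether a robust estimator exists, and at what rate, can thus be decided one model at a time. For no other pattern is this reduction valid in general.

The results have several limits. The working models after the first factor must specify conditional distributions from which one can simulate, apart from the bounded outcome in Corollary~\ref{cor:wate}. They must also be of limited complexity, as Proposition~\ref{prop:dim} shows. We do not address robustness to slow convergence of two nonparametric fits. Theorem~\ref{thm:converse} uses a specially built estimand, and particular estimands may still admit robust estimators under a pattern that is not anchored. The tuning of \eqref{eq:est} depends on the guarantees available for its ingredients, and we have not studied its finite-sample performance. It would be useful to have data-driven choices of $K$ and $\Gamma$, and to know the cost of unanchored patterns when the unmodeled variables take finitely many values.

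\section*{Appendix}

Constants $C$ may change from line to line. We use Rosenthal's inequality: for independent centered variables and $s\ge2$, $E|\sum_i\xi_i|^s\le C_s\{(\sum_iE\xi_i^2)^{s/2}+\sum_iE|\xi_i|^s\}$.

\medskip\noindent\emph{Proof of Theorem \ref{thm:rate}.}
Assume that $N_0=\max_SN(\M_S,r)$ is finite, and put $\rho=3r$, $\tau=1/(24L)$ and $\delta=1/\{12(12L^2+1)\}$. For each $S$, compute $\lceil8\log(1/\delta)\rceil$ independent estimates of accuracy $r$, and select one that is within $2r$ of more than half of them, if there is one (the device of \cite{ny}). By Hoeffding's inequality, more than half are within $r$ of $\psi$ with probability at least $1-\delta$. We obtain an estimator $T^S$, based on $m\le CN_0\log(2L)$ subjects, whose error on $\M_S$ exceeds $\rho$ with probability at most $\delta$. Use $T_j=T^{R_j}$ in the procedure of Section~\ref{sec:rate}, and fit the working models on $\lceil2mp/\tau^2\rceil$ further subjects. The total sample size is as claimed.

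Fix $P\in\M_S$. Except with probability $L\tau$, we have $2mH^2(q_j,\hat q_j)\le\tau^2$ for all $j\in S\setminus\{0\}$. Condition on such a fit, use it to define the hybrids, and write $\psi_j=\psi(P_j)$.

Let $j\in S\setminus\{0\}$. Replacing $q_j$ by $\hat q_j$ changes the law of the block's values of $(Z_0,\dots,Z_j)$ by at most $(2mH^2)^{1/2}\le\tau$ in total variation. After this replacement, the $12L$ values $t_j,t_{j1},t_{j2},\dots$ are exchangeable. At most one of them can satisfy \eqref{eq:flag} relative to the others: if $x$ and $y$ both did, a third value $z$ would satisfy both $d(x,z)>d(y,z)$ and $d(y,z)>d(x,z)$. Hence $j$ is flagged with probability at most $1/(12L)+\tau$. Moreover, $P_j$ and $P_{j-1}$ lie in $\M_S$, and their $m$-fold products are within $\tau$ in total variation. Since $2\delta+\tau<1$, the estimator $T^S$ is within $\rho$ of both $\psi_j$ and $\psi_{j-1}$ with positive probability. Therefore $d(\psi_j,\psi_{j-1})\le2\rho$.

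By \eqref{eq:hybrid}, except with probability $(12L^2+1)\delta=1/12$, we have $d(t_0,\psi_0)\le\rho$ and
\[
d(t_j,\psi_j)\le\rho,\qquad \max_i d(t_{ji},\psi_{j-1})\le\rho\qquad\text{for all }j\notin S,\ j\ge1 .
\]
If such a $j$ is not flagged, then $t_j$ is within $2\rho$ of some $t_{ji}$, so $d(\psi_j,\psi_{j-1})\le4\rho$.

The exceptional probabilities add to at most $L\tau+L\{1/(12L)+\tau\}+1/12=1/4$. Outside these events, the reported index $j^*$ is zero or is not in $S$, so $d(t_{j^*},\psi_{j^*})\le\rho$. Every later index is unflagged and contributes $d(\psi_j,\psi_{j-1})\le4\rho$. As $\psi_L=\psi(P)$, the error is at most $(4L+1)\rho$. $\Box$

\medskip\noindent\emph{Proof of Lemma \ref{lem:reg}.}
We first obtain an estimator with light tails, by the interval method of \cite{devroye}. There are $m_0,c_0$ such that $\Pr(|T-\psi|>c_0/\sqrt m)\le1/4$ on $\cP$ at all sample sizes $m\ge m_0$. For integers $1\le t\le t^*=\lfloor m/(8m_0)\rfloor$, take the median of $T$ over $8t$ disjoint subsamples of size $\lfloor m/(8t)\rfloor$. The closed interval $I_t$ of radius $4c_0(t/m)^{1/2}$ about this median misses $\psi$ with probability at most $e^{-t}$. Let $V$ be the midpoint of $\bigcap_{s=t}^{t^*}I_s$ for the smallest $t$ making this set nonempty, truncated to a bounded interval containing the range of $\psi$. Then
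\[
\Pr\{\sqrt m|V-\psi|>8c_0\sqrt t\}\le2e^{-t}\qquad(1\le t\le t^*).
\]
Since $V$ is bounded and $t^*$ is of order $m$, each moment of $\sqrt m(V-\psi)$ is uniformly bounded.

Let $\tilde T$ be $T$ truncated to $V\pm a_m/\sqrt m$. Then
\[
\sqrt m|\tilde T-\psi|\le2\sqrt m|V-\psi|+\min(\sqrt m|T-\psi|,a_m).
\]
For fixed $a$, the UAN property gives $\limsup_m\sup_PE\min(\sqrt m|T-\psi|,a)^6\le15\sup_{m,P}\sigma_m^6(P)$. If $a_m\to\infty$ slowly enough, the sixth moments of $\sqrt m(\tilde T-\psi)$ are therefore uniformly bounded, and $\Pr(\tilde T\ne T)\to0$ uniformly. Uniform integrability now gives (a) and (c) for $\tilde T$. These properties survive averaging over any auxiliary randomization.

Finally, let $T'$ be the average of $\tilde T$ over $\ell$ disjoint groups of size $k=\lfloor m/\ell\rfloor$. Let $\ell\to\infty$ so slowly that $k\to\infty$ and the bias at sample size $k$ is uniformly $o(m^{-1/2})$. Rosenthal's inequality gives (a). The remainders in (c) are independent across groups, so (c) also persists. If $\xi_1,\dots,\xi_\ell$ are the group errors multiplied by $\sqrt k$, Rosenthal's inequality given $\cF_j$ bounds the scaled conditional moment in (b) by
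\[
C\Big\{\ell^{-1}\sum_iE(\xi_i^2|\cF_j)\Big\}^3+C\ell^{-3}\sum_iE(\xi_i^6|\cF_j).
\]
Each sum has independent terms, and $E\xi_i^6\le C$. By Chebyshev's inequality for the first sum and Markov's for the second, this bound exceeds a sufficiently large constant $\Gamma$ with probability $O(1/\ell)$. $\Box$

\medskip
The next lemma lets us expand \eqref{eq:H} in $\beta$ without any smoothness of the $T_j$.

\begin{lemma}\label{lem:lr}
Under Assumption 2, let $\beta\in B$, $|u|\le3$ and $m$ be large. Let $\Lambda$ be the likelihood ratio of $\beta+u/\sqrt m$ to $\beta$ for the variables simulated by $\sE_j^\beta$, and let $D_j$ be $m^{-1/2}$ times their total score. For every history,
\[
\sE_j^\beta\Lambda^2\le C,\qquad \sE_j^\beta|D_j|^2\le C,\qquad \sE_j^\beta(\Lambda-1-u^\top D_j)^2\le C|u|^4 .
\]
\end{lemma}

\noindent\emph{Proof.}
List the at most $mL$ simulated variables in the order in which they are drawn. Then $\Lambda=\prod_i(1+x_i)$ with $x_i=m^{-1/2}u^\top s_i+r_i$. Here $s_i$, $x_i$ and $r_i$ are martingale differences with conditional second moments at most $C$, $C|u|^2/m$ and $C|u|^4/m^2$. The first two bounds follow, and the partial products satisfy $\sE_j^\beta(\Lambda_i-1)^2\le C|u|^2$. Finally,
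\[
\Lambda-1-u^\top D_j=\sum_i\{(\Lambda_{i-1}-1)x_i+r_i\}
\]
is a sum of orthogonal terms, each with second moment at most $C|u|^4/m$. $\Box$

\medskip\noindent\emph{Proof of Theorem \ref{thm:normal}.}
For Property 1 it suffices to consider an arbitrary sequence $P=P_n$ in a fixed $\M_S$, and we put $G=S\setminus\{0\}$. For Property 2, $P$ is fixed and we put $G=\emptyset$. Let $G^c=\{1,\dots,L\}\setminus G$, and let $\beta^*$ be the projection of $b^*(P)$ on $B$. In both cases $q_j=q_{j,\beta_j^*}$ for $j\in G$, and for all $\beta\in B$,
\begin{equation}\label{eq:valid}
P_0^\beta\in\M_{R_0},\qquad P_{j-1}^\beta,P_j^\beta\in\M_{R_j}\quad(j\in G^c).
\end{equation}
Projection on a convex set is nonexpansive, so $\hat u=\sqrt m(\hat\beta-\beta^*)=O_p(K^{-1/2}\log K)$. For $j\in G$, we have $\hat\beta_j=\hat b_j$ with probability tending to one.

\emph{Step 1: expansion in one block.} Fix a nonrandom $v\in\cV$ with $\sqrt m|v-\beta^*|\le3$. The laws $P$ and $P_{j-1}^v$ agree on $\cF_{j-1}$, so \eqref{eq:valid} and Lemma~\ref{lem:reg}(b) give $\Pr(\lambda_j^v=0)\le\eta_m$ for $j\in G^c$. Because $K\eta_m\to0$, we may redefine these $\lambda_j^v$ to equal one in every block.

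Write $\psi_j=\psi(P_j^{\beta^*})$, and for $j\in G$ put $U_j=\lambda_j^v(T_j-\sE_{j-1}^vT_j)$. Both $\lambda_j^v$ and $\sE_{j-1}^vT_j$ are $\cF_{j-1}$-measurable, and $\psi_j=\psi_{j-1}$ for $j\in G$. Hence
\begin{align*}
H^v(\beta)-\psi(P)={}&\sE_0^\beta(T_0-\psi_0)+\sum_{j\in G^c}\big\{\sE_j^\beta(T_j-\psi_j)-\sE_{j-1}^\beta(T_j-\psi_{j-1})\big\}\\
&+\sum_{j\in G}\big(\sE_j^\beta U_j-\sE_{j-1}^\beta U_j\big).
\end{align*}
Each term has the form $\pm\sE_i^\beta U$, where $U$ does not depend on $\beta$ and $E_P\sE_i^{\beta^*}|\sqrt m\,U|^3\le C$. For the first line this follows from \eqref{eq:valid} and Lemma~\ref{lem:reg}(a). For the second, the Cauchy--Schwarz inequality and Lemma~\ref{lem:lr} at $v$ give
\[
\sE_{j-1}^{\beta^*}|\sqrt m\,U_j|^3\le C\big(m^3\sE_{j-1}^vU_j^6\big)^{1/2}\le C\Gamma^{1/2},
\]
and the case $i=j$ follows because $P_j^{\beta^*}=P_{j-1}^{\beta^*}$. Applying Lemma~\ref{lem:lr} at $\beta^*$ to each term, we obtain, simultaneously for all $|u|\le3$,
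\begin{equation}\label{eq:taylor}
\sqrt m\{H^v(\beta^*+u/\sqrt m)-\psi(P)\}=\xi+u^\top g+e(u),\qquad |e(u)|\le|u|^2\omega .
\end{equation}
Here $\xi$, $g$ and $\omega$ are the sums over the terms of $\pm\sqrt m\,\sE_i^{\beta^*}U$, $\pm\sqrt m\,\sE_i^{\beta^*}(UD_i)$ and $C(m\,\sE_i^{\beta^*}U^2)^{1/2}$, respectively. All three have bounded third absolute moments.

\emph{Step 2: bias.} Let $\beta\in B$ agree with $\beta^*$ on $G$. For $j\in G$ we have $E_P(\sE_j^\beta T_j|\cF_{j-1})=\sE_{j-1}^\beta T_j$, so the $j$th term of \eqref{eq:H} has mean zero. Also $P_j^\beta=P_{j-1}^\beta$. By \eqref{eq:valid} and Lemma~\ref{lem:reg}(a), the means of the other terms telescope, and
\[
\sqrt m\,|E_PH^v(\beta)-\psi(P)|\le(2L+1)\eta_m .
\]
Thus $|E\xi|\le C\eta_m$. Put $\gamma=Eg$, and take expectations in \eqref{eq:taylor} at $u=\eta_m^{1/2}(\beta-\beta^*)$. The last display applies at $\beta^*+u/\sqrt m$ by convexity of $B$, and we get $|(\beta-\beta^*)^\top\gamma|\le C\eta_m^{1/2}$. Since each $B_j$ has nonempty interior, $|\gamma_j|\le C\eta_m^{1/2}$ for $j\in G^c$.

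\emph{Step 3: summation.} Put $u=\hat u$ in \eqref{eq:taylor}, sum over blocks and divide by $\sqrt K$. The averages of $g$ and $\omega$ over blocks are $\gamma+O_p(K^{-1/2})$ and $O_p(1)$. The quantities $\sqrt K\eta_m$, $|\hat u|$, $\sqrt K|\hat u|^2$ and $\sqrt K|\hat u|\eta_m^{1/2}$ all tend to zero in probability. Using the expansion of $\hat b_j$ for $j\in G$, we find
\begin{equation}\label{eq:lin}
\sqrt{\frac mK}\sum_k\{H_k^v(\hat\beta)-\psi(P)\}=\frac1{\sqrt K}\sum_k\Big(\xi_k-E\xi+\sum_{j\in G}\gamma_j^\top\bar\zeta_{jk}\Big)+o_p(1),
\end{equation}
where $\bar\zeta_{jk}$ is $m^{-1/2}$ times the sum of $\zeta_{j,P}$ over block $k$. The summands on the right are independent, identically distributed and centered, with bounded third absolute moments.

The number of $v\in\cV$ with $\sqrt m|v-\beta^*|\le3$ is bounded. With probability tending to one, only these receive weight in \eqref{eq:est}, and $w_v(\hat\beta)-w_v(\beta^*)=O_p(|\hat u|)$. As $Km/n\to1$, it follows that $\sqrt n\{\hat\psi-\psi(P)\}$ equals, up to $o_p(1)$, the combination of the sums in \eqref{eq:lin} with the nonrandom weights $w_v(\beta^*)$. The Lindeberg central limit theorem, applied along subsequences on which the variance converges, proves Property 1.

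\emph{Step 4: efficiency.} In the setting of Property 2, $G=\emptyset$ and $\sE_j^{\beta^*}=E_P(\cdot|\cF_j)$. By Lemma~\ref{lem:reg}(c), $\xi-m^{-1/2}\sum_i\varphi^*(O_i)\to0$ in $L_2$. The sum in \eqref{eq:lin} is centered, so $\hat\psi$ has influence function $\varphi^*$.

Let another estimator be UAN on $\M$, with influence function $\varphi$ at $P$. Take a path $P_{(t)}$ in $\M_{R_j}$ through $P$ with score $s$. By Le Cam's third lemma \cite{vdv}, under $P_{(1/\sqrt n)}$ this estimator, centered at $\psi(P)$ and scaled by $\sqrt n$, converges to $N\{E(\varphi s),E\varphi^2\}$. The UAN property forces $\sqrt n\{\psi(P_{(1/\sqrt n)})-\psi(P)\}\to E(\varphi s)$. The same argument applies to $T^{R_j}$, so $\varphi-\varphi_{R_j}$ is orthogonal to the tangent space of $\M_{R_j}$. Hence $E(\varphi\,\Pi_j\varphi_{R_j})=E(\Pi_j\varphi_{R_j})^2$. The $\Pi_j$ are mutually orthogonal projections, so summing over $j$ gives $E(\varphi\varphi^*)=E\varphi^{*2}$. Therefore $E\varphi^2\ge E\varphi^{*2}$. $\Box$

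\medskip\noindent\emph{Proof of Theorem \ref{thm:converse}.}
By a Borel isomorphism, regard each $Z_j$ as an infinite sequence of bits, with the uniform law corresponding to independent fair bits. Arithmetic on bits is in the field $\FF$. The check in Step 1 borrows the symmetric construction used in key distribution \cite{blom} and in verifiable secret sharing.

\emph{Step 1: an inequality.} Let $U$ be a sequence of bits, $V$ a bit, and $Y$ a finitely supported sequence of bits with first entry $Y_1$. With $(U',Y')$ an independent copy of $(U,Y)$, define
\[
\kappa=\Pr(Y^\top U'\ne Y'^\top U),\qquad \theta=\Pr(V=Y_1)-1/2-4\kappa .
\]
We claim that $\theta\le0$ if $U$ is uniform and $V$ is a fair bit independent of $U$. Draw $\tilde Y$ from the law of $Y$ given $U$, conditionally independently of everything else. Comparing both $Y$ and $\tilde Y$ with $(U',Y')$ gives $\Pr\{(Y+\tilde Y)^\top U'=1\}\le2\kappa$. The left side equals $\Pr(Y\ne\tilde Y)/2$, because $U'$ is uniform. Since $V$ is independent of $\tilde Y$,
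\[
\Pr(V=Y_1)\le\Pr(V=\tilde Y_1)+\Pr(Y\ne\tilde Y)\le1/2+4\kappa .
\]

\emph{Step 2: two indistinguishable violations.} Fix an integer $D$. Entries of $U$ after the first $D$ will be independent fair bits, and those of $Y$ will be zero, so we treat both as vectors in $\FF^D$. Draw parameters once for the whole sample: a uniform symmetric $D\times D$ matrix $\Theta$ and an independent uniform vector $t$ with $t_1=1$. Consider two laws for a subject:
\begin{enumerate}
\item[(i)] $U$ is uniform, $V=(\Theta U)_1$ and $Y=\Theta U$;
\item[(ii)] $U$ is uniform on $\{u:t^\top u=0\}$, $V$ is an independent fair bit, and $Y=\Theta U+\{V+(\Theta U)_1\}t$.
\end{enumerate}
For all parameter values, both laws have $V=Y_1$ and $\kappa=0$, so that $\theta=1/2$. Law (i) obeys the working model for $U$, and law (ii) obeys that for $V$.

After averaging over the parameters, the two laws of a sample of size $n$ are within $2^{n+1-D}$ in total variation. To prove this, arrange the sample in $D\times n$ matrices $\mathbf U$ and $\mathbf Y$. In both cases the last $D-1$ rows of $\mathbf U$ are uniform and independent of the parameters. They have rank $n$ except with probability at most $2^{n+1-D}$. Given such rows, the first row is uniform in both cases, since in (ii) it is their combination with the uniform coefficients $t_2,\dots,t_D$. When $\mathbf U$ has rank $n$, the linear map $\Theta\mapsto\Theta\mathbf U$ is onto
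\[
\mathcal H=\{\mathbf Y:\mathbf U^\top\mathbf Y\text{ is symmetric}\}.
\]
This is clear when $\mathbf U$ consists of the first $n$ coordinate vectors. The general case follows on replacing $\Theta$ by $F^\top\Theta F$, where $F$ is invertible with first $n$ columns $\mathbf U$. Thus $\mathbf Y$ is uniform on $\mathcal H$ given $\mathbf U$ in case (i). In case (ii), $\mathbf Y=\Theta\mathbf U+tz^\top$, where $z$ is uniform and independent of $(\Theta,t,\mathbf U)$. Since $\mathbf U^\top t=0$, the shift $tz^\top$ lies in $\mathcal H$, and $\mathbf Y$ is again uniform on $\mathcal H$. In both cases the values of $V$ form the first row of $\mathbf Y$. This proves the bound.

\emph{Step 3: the estimand.} Let $c$ be an index with no anchor. The sets $S\cap\{0,\dots,c-1\}$, for $S\in\cS$ omitting $c$, have no least member under inclusion. They therefore have two distinct minimal members, arising from scenarios $S$ and $S'$. Partition $\{0,\dots,c\}\setminus(S\cap S')$ into the indices $I$ in $S$ only, $I'$ in $S'$ only, and $J$ in neither. Then $I$ and $I'$ are nonempty and $c\in J$. By minimality, every $R\in\cS$ meets $I\cup I'\cup J$.

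For each $(a,b)\in I\times I'$, reserve an infinite set of bits $U$ in $Z_{\min(a,b)}$, one bit $V$ in $Z_{\max(a,b)}$, and an infinite set of bits in $Z_c$. Read $Y$ from the last set by a fixed measurable map onto the finitely supported sequences. Let $\theta_{ab}(P)$ be the resulting value of $\theta$. For each $e\in J$, reserve one bit $W_e$ in $Z_e$. All reserved sets are disjoint. Define
\[
\Psi(P)=\prod_{(a,b)\in I\times I'}\{\theta_{ab}(P)\}_+^2\ \prod_{e\in J}\{\Pr(W_e=1)-1/2\}_+^2 .
\]
Set $\psi(P)=\Psi(P)$ if some $Z_a$, $a\in I$, is uniform and independent of its history under $P$. Otherwise set $\psi(P)=0$.

If $R$ meets $J$, then $\psi=0$ on $\M_R$. If $R$ meets $I'$, then $\psi=0$ on $\M_R$ by Step 1. If $R$ meets $I$, then $\psi=\Psi$ on $\M_R$. Now $\Psi$ is a function with Lipschitz gradient of the means of finitely many bounded kernels of order at most two. Substituting the corresponding $U$-statistics gives a UAN estimator, by the Hoeffding decomposition and the delta method. Thus every $\M_R$ admits a UAN estimator.

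\emph{Step 4: the lower bound.} Generate the triples $(U,V,Y)$ for the different pairs independently, with independent parameters. Set every $W_e=1$, and let all unreserved bits be independent and fair. In the first prior, use for each pair $(a,b)$ whichever of (i) and (ii) obeys the working model for $Z_a$. In the second prior, use the one that obeys the working model for $Z_b$. The first prior is supported on $\M_S$ and has $\psi=4^{-|I||I'|-|J|}=:2\epsilon$. The second is supported on $\M_{S'}$ and has $\psi=0$. By Step 2, the two mixture laws of the sample are within $\Delta=|I||I'|2^{n+1-D}$ in total variation. Any estimator therefore errs by at least $\epsilon$ with probability at least $(1-\Delta)/2$ under one of the priors. The estimand does not depend on $D$, so we may let $D\to\infty$. $\Box$

\medskip\noindent\emph{Proof of Proposition \ref{prop:dim}.}
We use a finite version of the oscillating alternatives in \cite{ritov}. Let $Y$ be binary and $\cQ_1$ unrestricted. Let $\cQ_0$ state that $\X$ is uniform on $\FF^k$ and $1/4\le\pi\le3/4$, and let $\cW_0$ add that $\pi=1/2$. With $\chi_t(x)=(-1)^{t^\top x}$, let $\cW_1$ consist of the models $\mu_0=\mu_1=1/2+\chi_t/4$ for $t\ne0$.

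A member of $\cW_1$ at squared distance $H^2$ from the truth has likelihood at least that of the truth with probability at most $e^{-nH^2}$. By a union bound, maximum likelihood satisfies Assumption 1 with $p=k+4$. On $\M_{\{1\}}$ the effect is zero. On $\M_{\{0\}}$ it is the mean of $(2A-1)(2Y-1)$, and Chebyshev's inequality gives the stated sample size.

Let $P^0$ have $\pi=1/2$, $\mu_1=5/8$ and $\mu_0=3/8$, so that its effect is $1/4$. For $t\ne0$, let $P^t$ have $\pi=\mu_0=\mu_1=1/2+\chi_t/4$. With $a=2A-1$ and $y=2Y-1$, their densities relative to the uniform law are $1+ay/4$ and $1+ay/4+\chi_t(x)(a+y)/2$. Hence
\[
E_{P^0}\Big(\frac{dP^t}{dP^0}\,\frac{dP^s}{dP^0}\Big)=1+\tfrac25\,\mathbf 1(t=s).
\]
For $n$ observations, the $\chi^2$ divergence of the uniform mixture over $t\ne0$ from the product law under $P^0$ is $\{(7/5)^n-1\}/(2^k-1)$. This is less than one when $n\le k$, so the total variation distance is less than $1/2$. An estimator that is within $1/10$ of the effect with probability $3/4$ throughout $\M$ would force this distance to be at least $1/2$. $\Box$

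\begin{thebibliography}{99}

\bibitem{alon} Alon, N., Gunby, B., He, X., Shmaya, E. and Solan, E. (2022). Identifying the deviator. arXiv:2203.03744.

\bibitem{bang} Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} \textbf{61}, 962--972.

\bibitem{blom} Blom, R. (1985). An optimal class of symmetric key generation systems. In \emph{Advances in Cryptology: EUROCRYPT 84}, 335--338.

\bibitem{candes} Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B} \textbf{80}, 551--577.

\bibitem{devroye} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} \textbf{44}, 2695--2725.

\bibitem{hausman} Hausman, J. A. (1978). Specification tests in econometrics. \emph{Econometrica} \textbf{46}, 1251--1271.

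\bibitem{hirano} Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} \textbf{71}, 1161--1189.

\bibitem{lewbel} Lewbel, A., Choi, J. Y. and Zhou, Z. (2023). Over-identified doubly robust identification and estimation. \emph{Journal of Econometrics} \textbf{235}, 25--42.

\bibitem{li} Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{Journal of the American Statistical Association} \textbf{113}, 390--400.

\bibitem{molina} Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. \emph{Biometrika} \textbf{104}, 561--581.

\bibitem{ny} Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem{ritov} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} \textbf{16}, 285--319.

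\bibitem{rr} Robins, J. M. and Rotnitzky, A. (2001). Comment on ``Inference for semiparametric models: some questions and an answer'' by P. J. Bickel and J. Kwon. \emph{Statistica Sinica} \textbf{11}, 920--936.

\bibitem{rrz} Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} \textbf{89}, 846--866.

\bibitem{rrb} Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

\bibitem{rsr} Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} \textbf{108}, 231--238.

\bibitem{taofu} Tao, Y. and Fu, H. (2018). Robust estimation of the weighted average treatment effect for a target population. arXiv preprint.

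\bibitem{tts} Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis: efficiency bounds, multiple robustness and sensitivity analysis. \emph{Annals of Statistics} \textbf{40}, 1816--1845.

\bibitem{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{ying} Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.

\end{thebibliography}

\end{document}
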